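# Inference on the operator norm of two-sample covariance differences for large-scale functional data beyond square integrability

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare the covariances of two samples of $p$ functional variables without truncating the curves. For every pair of variables $(j,k)$, we estimate the operator norm of the difference between the two cross-covariance operators. With probability at least $1-1/(np)$, all errors are at most a constant times $(a_ja_k/n)^{1/2}$, where $a_j\asymp\|K_j\|_{\rm HS}+\|K_j\|\log^{1/2}(np)$. Here $n$ is the smaller sample size and $K_j$ is the sum of the two covariance operators of variable $j$. We assume Hilbert–Schmidt covariances, a fourth-moment bound on bilinear forms with a known constant, and $n\ge C\log(np)$. The trace of $K_j$ does not appear and may be infinite. The estimates give conservative simultaneous confidence intervals and a test. Gaussian lower bounds show that, at this confidence level, the rate is optimal for every choice of marginal covariances. They also show that the Hilbert–Schmidt condition is necessary: without it, no test has nontrivial power uniformly over rank-one differences, however large these are.

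*Key words and phrases:* Confidence region; Covariance operator; Functional data; Minimax rate; Ultra-high-dimensionality.

## 1. Introduction

Whether two populations of random curves share a covariance function is a basic question of functional data analysis (Panaretos et al., 2010; Fremdt et al., 2013). In electroencephalography each subject contributes $p$ curves, and the cross-covariances describe the connectivity between brain regions. One then wants to know which of the $p^2$ connections differ between two groups, and by how much.

Xue, Xue and Zhang (2025), hereafter XXZ, expand the curves in a fixed basis and keep $s$ coefficients of each. They bootstrap the largest standardized entry of the covariance difference, assuming sub-Gaussian coefficients and $\log^9(nps)=o(n)$. They emphasize that their procedure is "eigenvalue-decay-free" and "square-integrable-free". Their confidence region, however, concerns only the retained entries, and a large difference can have uniformly small entries in a given basis. This raises the question of how far those two properties extend when the target is the whole covariance operator.

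The basis-free counterpart of the largest entry is the operator norm, which is the largest entry obtainable with any choice of bases. The obvious way to estimate it is to estimate the operators first. For Gaussian data with covariance $K$, the sample covariance has operator-norm error of order
$$
(\|K\|\operatorname{tr}K/n)^{1/2}+\operatorname{tr}K/n \tag{1.1}
$$
(Koltchinskii and Lounici, 2017). The robust estimators of Abdalla and Zhivotovskiy (2022) and Oliveira and Rico (2024) also have guarantees governed by the trace. The bootstrap of Lopes (2022) and the multiple testing procedure of Fang et al. (2024) assume polynomially decaying, summable eigenvalues. All of these results need square-integrable curves.

The trace can be avoided by $U$-statistics of order two (Li and Chen, 2012; Cai and Ma, 2013), and Cai and Hu (2026) approximate the maximum of many such statistics. These measure the Hilbert–Schmidt norm of the difference, which can exceed the operator norm by any factor. Lam et al. (2025) combine them with leading sample eigenvalues, under assumptions that include supercritical spikes.

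Our main result is an estimator of the operator norms whose error is governed by $\|K\|_{\rm HS}$. This quantity never exceeds $(\|K\|\operatorname{tr}K)^{1/2}$ and can be finite when the latter is infinite. The result has three features.

First, it needs no truncation and no structural condition on the correlations. Under a fourth-moment bound on bilinear forms, it allows $\log p$ to be a small multiple of $n$. Second, the logarithmic cost of simultaneous inference multiplies only $\|K\|$, and the resulting rate is optimal, at the stated confidence level, for every choice of marginal covariances. Third, it locates the boundary of square-integrable-free inference. For Gaussian data, uniformly consistent detection of rank-one differences is possible exactly when the covariance is Hilbert–Schmidt.

Several earlier ideas enter the construction. Koltchinskii and Giné (2000) showed that deleting the diagonal of a kernel matrix gives consistent estimates of the spectrum of a Hilbert–Schmidt operator. Kong and Valiant (2017) estimated spectral moments by cycles through distinct observations. Our averaging over blocks is a form of color coding (Alon et al., 1995), which Ding et al. (2020) used for spiked matrices with heavy-tailed noise. The lower bounds adapt the second-moment method for spiked models (Perry et al., 2018).

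The main difficulty is that long cycle statistics need not concentrate around their means. We maximize them over a limited family of inputs, some of which are pure noise, and show that this maximum is unlikely to be small.

Section 2 describes the procedure and states Theorems 1–3. Section 3 gives examples, and Section 4 discusses limitations. The auxiliary lemmas and the proofs of the theorems follow in the Supplementary Material.

## 2. Inference on the size of the covariance difference

We observe independent samples $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$, each i.i.d. with an unknown mean, and put $n=\min(n_1,n_2)$. Each observation has $p$ functional components. We identify $X_{ij}$ and $Y_{ij}$ with their sequences of coefficients in an orthonormal basis, assumed to be observed without error. The sequences have length $s\le\infty$. When $s=\infty$, they need not belong to $\ell^2$.

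Let $K^X_{jk}=\operatorname{cov}(X_{1j},X_{1k})$ and define $K^Y_{jk}$ likewise. Write $\|\cdot\|$ for the operator norm, and put
$$
\Delta_{jk}=K^X_{jk}-K^Y_{jk},\qquad \lambda_{jk}=\|\Delta_{jk}\|,\qquad K_j=K^X_{jj}+K^Y_{jj}.
$$
The hypothesis of equal covariances is $H_0:\max_{j,k}\lambda_{jk}=0$. Our rate is $\delta_{jk}$, where
$$
L=4\lceil\log(np)\rceil,\qquad a_j=\|K_j\|_{\rm HS}+L^{1/2}\|K_j\|,\qquad \delta_{jk}=(a_ja_k/n)^{1/2}.
$$
The procedure uses an integer $B\ge2$, the moment bound in condition (C2) below. Set
$$
\rho=16(B+1)^2,\qquad R=\rho L,\qquad \kappa=100\rho,\qquad \gamma=8\kappa(6B\rho)^{1/2}.
$$

We remove the means by forming $\tilde X_i=(X_{2i-1}-X_{2i})/\sqrt2$, and likewise $\tilde Y_i$, for $i\le n/2$. Fix a pair $(j,k)$. The first $2R$ indices supply the *noise matrices*
$$
N_t=(\tilde X_{2t-1,j}+\tilde Y_{2t-1,j})(\tilde X_{2t,k}+\tilde Y_{2t,k})',\qquad t\le R,
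$$
which have mean zero. The other indices supply the matrices $\xi_i=\tilde X_{ij}\tilde X_{ik}'-\tilde Y_{ij}\tilde Y_{ik}'$, which have mean $\Delta_{jk}$.

For an integer $1\le q\le Q=\lfloor n/(4R)\rfloor$, form $Rq$ disjoint blocks of $\lfloor n/(4Rq)\rfloor$ of these other indices. Average the $\xi_i$ within each block, and arrange the block means into $R$ *groups* of $q$. Put
$$
m=qL,\qquad \tau=8q(BR/n)^{1/2},
$$
and define the symmetric multilinear form
$$
F_m(A_1,\dots,A_m)=\frac1{m!}\sum_{\pi}\operatorname{tr}\big(A_{\pi(1)}A_{\pi(2)}'\cdots A_{\pi(m-1)}A_{\pi(m)}'\big),
$$
where $\pi$ ranges over all permutations. Note that $F_m(\Delta,\dots,\Delta)=\operatorname{tr}\{(\Delta\Delta')^{m/2}\}$.

A *complete list* is a collection of $m$ matrices chosen as follows. Take at most $L$ distinct matrices $\kappa\tau N_t$. Fill the remaining places with distinct whole groups, using only an initial segment of the last group if necessary. Define
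$$
T_{jk}(q)=\max_{\text{complete lists}}|F_m(\text{list})|^{1/m}. \tag{2.1}
$$
To estimate the rate, we use the noise matrices of the pair $(j,j)$ and set
$$
\hat a_j=4L^{1/2}\max_{I\subset\{1,\dots,R\},\,|I|=L}|F_L(N_t:t\in I)|^{1/L},\qquad
\hat\delta_{jk}=(\hat a_j\hat a_k/n)^{1/2}. \tag{2.2}
$$
The estimator is $\hat\lambda_{jk}=T_{jk}(\hat q)$, where
$$
\hat q=\min\Big[Q,\ \max\Big\{1,\Big\lfloor \frac{T_{jk}(1)}{42\rho\gamma\hat\delta_{jk}}\Big\rfloor\Big\}\Big]
$$
and $\hat q=1$ if $\hat\delta_{jk}=0$.

Each trace in (2.1) and (2.2) is a polynomial in inner products between *independent* centered coefficient sequences. No squared norm of a curve occurs. When $s=\infty$, the series defining these inner products converge in mean square under (C1) below, and we use their limits.

**Theorem 1.** *Let $1\le s\le\infty$, and assume the following conditions.*

(C1). *$0<\|K_j\|_{\rm HS}<\infty$ for every $j\le p$.*

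(C2). *For all $j,k\le p$ and every matrix $A$ with finitely many nonzero entries,*
$$
\operatorname{var}\{(X_{1j}-EX_{1j})'A(X_{1k}-EX_{1k})\}\le B\operatorname{tr}(A'K^X_{jj}AK^X_{kk}),
$$
*and the analogous inequality holds for $Y$.*

(C3). *$n\ge10\rho L$.*

*Put $C_1=4000\rho^2\gamma$. With probability at least $1-1/(np)$, simultaneously for all $j,k\le p$,*
$$
|\hat\lambda_{jk}-\lambda_{jk}|\le C_1\hat\delta_{jk},\qquad \delta_{jk}\le\hat\delta_{jk}\le44\rho^{1/2}\delta_{jk}.
$$

The intervals $\hat\lambda_{jk}\pm C_1\hat\delta_{jk}$ therefore form a finite-sample confidence region for $(\lambda_{jk})$.

Condition (C1) asks for square-summable eigenvalues, whereas square integrability of the curves asks for summable ones. Condition (C3) involves neither $s$ nor the ratio of the sample sizes.

Condition (C2) holds for Gaussian data with $B=2$. More generally, suppose that the centered coefficients are arbitrary linear combinations of independent standardized variables $Z_l$ with $EZ_l^4\le B+1$. Then (C2) holds, because
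$$
\operatorname{var}(Z'MZ)=\sum_l(EZ_l^4-1)M_{ll}^2+\sum_{l<l'}(M_{ll'}+M_{l'l})^2\le B\|M\|_{\rm HS}^2 .
$$
Thus (C2) permits every correlation structure. It is not comparable with the tail condition of XXZ: it needs only four moments, but it concerns all bilinear forms.

The confidence region induces a test. We report the pairs in $\hat{\mathcal E}=\{(j,k):\hat\lambda_{jk}>C_1\hat\delta_{jk}\}$ and reject $H_0$ if this set is nonempty.

**Theorem 2.** *Under (C1)–(C3), the following statements hold together with probability at least $1-1/(np)$. No pair with $\Delta_{jk}=0$ belongs to $\hat{\mathcal E}$. Every pair with $\lambda_{jk}>2C_1\hat\delta_{jk}$ belongs to $\hat{\mathcal E}$, and in particular so does every pair with $\lambda_{jk}>88\rho^{1/2}C_1\delta_{jk}$.*

The observable quantity $2C_1\hat\delta_{jk}$ thus assesses the power without knowledge of the true difference.

We turn to optimality, and label the samples so that $n=n_2$. Let $\Sigma_1,\dots,\Sigma_p$ be nonzero bounded covariance operators, and let $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_p)$. For $z=(z_1,\dots,z_p)$ with $z_j\in\ell^2$, let $P_z$ be the law under which both samples are centered Gaussian, with $K^X=\Sigma$ and $K^Y=\Sigma+zz'$. Then $\lambda_{jk}=\|z_j\|\|z_k\|$, and $P_0$ satisfies $H_0$. Put $A_j(\nu)=\|\Sigma_j\|_{\rm HS}+\nu^{1/2}\|\Sigma_j\|$. The estimators and tests below may depend on $\Sigma$.

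**Theorem 3.** *In (a) and (b), assume that every $\Sigma_j$ is Hilbert–Schmidt.*

*(a) Let $n\ge\max(16,L)$. For every pair $(j,k)$ and every estimator $\tilde\lambda$, there is a $z$, possibly zero, such that $\delta_{jk}(P_z)\le2\delta_{jk}(P_0)$ and*
$$
P_z\{|\tilde\lambda-\lambda_{jk}|\ge2^{-13}\delta_{jk}(P_z)\}>1/(np).
$$

*(b) Let $p\ge2$ and $\beta>0$. There is a constant $c>0$, depending only on $\beta$, with the following property. Every test of size at most $\alpha$ at $P_0$ has power at most $\alpha+\beta$ at some $P_z$ for which, for some $j\ne k$,*
$$
\lambda_{jk}\ge c\{A_j(\log p)A_k(\log p)/n\}^{1/2}.
$$

*(c) Suppose that $\Sigma_1$ is not Hilbert–Schmidt. For all $n$, $M$ and $\beta>0$, every test of size at most $\alpha$ at $P_0$ has power at most $\alpha+\beta$ at some $P_z$ with $\lambda_{11}\ge M$.*

Part (a) matches Theorem 1 for each pair, at the same confidence level. Part (b) matches Theorem 2 even at fixed error probabilities, provided that $p$ is at least a fixed positive power of $n$.

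Now fix $p=1$, a bounded $\Sigma$ and $\epsilon>0$. Under $P_z$,
$$
\delta_{11}\le\delta_{11}(P_0)+(1+L^{1/2})n^{-1/2}\|z\|^2 .
$$
By Theorem 2 and part (c), tests with size tending to zero and power tending to one uniformly over $\|z\|^2\ge\epsilon$ exist if and only if $\Sigma$ is Hilbert–Schmidt.

## 3. Examples

Suppose that every $K_j$ has eigenvalues of order $l^{-a}$, $l\le s$, with arbitrary eigenvectors. The table compares our simultaneous rate with the error (1.1) of a single sample covariance.

| Decay | $\delta_{jk}$ | Order of (1.1) |
|---|---|---|
| $a>1$ | $(L/n)^{1/2}$ | $n^{-1/2}$ |
| $1/2<a<1$ | $(L/n)^{1/2}$ | $(s^{1-a}/n)^{1/2}+s^{1-a}/n$ |
| $a=1/2$ | $\{(L+\log s)/n\}^{1/2}$ | $(s^{1/2}/n)^{1/2}+s^{1/2}/n$ |
| $0\le a<1/2$ | $\{(L+s^{1-2a})/n\}^{1/2}$ | $(s^{1-a}/n)^{1/2}+s^{1-a}/n$ |

In the second row with $s=\infty$, the curves are not square integrable and (1.1) is infinite. Nevertheless, all $p^2$ operator norms are estimated at the rate familiar from $p^2$ scalar covariances.

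Under the null hypothesis, the simulation design of XXZ belongs to the third row. Its $t(5)$ and $\chi^2(4)$ innovations are not sub-Gaussian, but they satisfy (C2) with $B=8$. Its spectrum lies just outside the Hilbert–Schmidt class. For this spectrum, estimation is consistent whenever $\log(nps)=o(n)$, while Theorem 3(c) applies to the Gaussian model with $s=\infty$.

## 4. Discussion

The results determine rates. The constants are large and the intervals are conservative, and we report no numerical study. The procedure also needs a bound $B$, and (C2) can fail for high-dimensional scale mixtures. Because XXZ standardize each entry, their test can detect small changes in low-variance coefficients that are negligible in operator norm.

Given the inner products, $T_{jk}(1)$ and $\hat a_j$ can be computed by dynamic programming over subsets. The time is polynomial in $np$, with an exponent depending on $B$. By Lemmas 3 and 4, these statistics already give a test with the separation rate of Theorem 2. We do not have a polynomial-time version of $\hat\lambda_{jk}$. Noisy discrete observation of the curves also remains open.

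## Supplementary Material

### S1. Auxiliary lemmas

In Lemmas 1–4 we assume (C1)–(C3) and $s<\infty$. Condition (C3) ensures that there are enough observations for all the blocks. Fix $(j,k)$, drop these subscripts from $\Delta,\lambda,\delta,T$, and write $h_j=\|K_j\|_{\rm HS}$ and $\sigma_j=\|K_j\|$.

We have $K^X_{jk}=(K^X_{jj})^{1/2}C(K^X_{kk})^{1/2}$ for a contraction $C$, and likewise for $Y$. Hölder's inequality for Schatten norms gives
$$
\lambda\le2(\sigma_j\sigma_k)^{1/2},\qquad \|\Delta\|_{\rm HS}^2\le4h_jh_k\le4n\delta^2. \tag{S.1}
$$

Let $W_1,W_2,\dots$ be independent copies of $K_j^{1/2}\Gamma K_k^{1/2}$, where $\Gamma$ has i.i.d. standard normal entries. For an $r$-linear form $H$ on matrices, define the seminorm
$$
|H|=\{EH(W_1,\dots,W_r)^2\}^{1/2}.
$$
For $r=0$ this is the absolute value. For a symmetric multilinear form $G$, let $G^{[r]}$ be the $r$-linear form obtained by putting $\Delta$ in all but $r$ arguments. Finally, put
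$$
v=8BRq/n=\tau^2/(8q),\qquad x=(6n/L)^{1/2}\delta,
$$
so that $\kappa\tau x=\gamma q\delta$.

**Lemma 1.** *(a) For a noise matrix $N$ and an $r$-linear form $H$ with $r\ge1$,*
$$
E|H(N,\cdot)|^2=|H|^2,\qquad P\{|H(N,\cdot)|\ge|H|/2\}\ge9/\rho .
$$

*(b) Let $G$ be symmetric with at least $i+d+r$ arguments. Let $G_*$ result from inserting $i$ distinct noise matrices and $d$ distinct block means into $G$. Then*
$$
E|G_*^{[r]}|^2\le\sum_{t=0}^d\binom dt v^t|G^{[i+r+t]}|^2 .
$$
*If $i=0$, then also $EG_*^{[0]}=G^{[0]}$.*

*Proof.* (a) Write $N=UV'$, where $U,V$ are independent and centered with covariances $K_j,K_k$. For $\ell(M)=\operatorname{tr}(A'M)$,
$$
E\ell(N)^2=\operatorname{tr}(A'K_jAK_k)=|\ell|^2 .
$$
Conditioning on the other arguments of $H$ gives the first claim.

Taking $A=ww'$ in (C2) shows that centered linear forms of $X_{1j}$ and $Y_{1j}$ have kurtosis at most $B+1$. Since $B+1\ge3$, this bound is preserved by independent sums, so it holds for $U$ and $V$. By Minkowski's inequality, $E\|CV\|^4\le(B+1)(E\|CV\|^2)^2$ for every matrix $C$. Integrating first over $U$ therefore gives $E\ell(N)^4\le(B+1)^2|\ell|^4$.

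The variable $Z=|H(N,\cdot)|^2$ is a sum of squares of linear forms in $N$. Minkowski's inequality gives $EZ^2\le(B+1)^2(EZ)^2$. By the Paley–Zygmund inequality, $P(Z\ge EZ/4)\ge9/\{16(B+1)^2\}=9/\rho$.

(b) Take the $X_i$ centered. Then
$$
\tilde X_{1j}'A\tilde X_{1k}=\tfrac12(X_{1j}'AX_{1k}+X_{2j}'AX_{2k})-\tfrac12(X_{1j}'AX_{2k}+X_{2j}'AX_{1k}).
$$
The two parts are uncorrelated, so the variance is at most $(B/2+1)\operatorname{tr}(A'K^X_{jj}AK^X_{kk})$. Adding the contribution of $Y$ gives $\operatorname{var}\ell(\xi_i)\le B|\ell|^2$. A block has at least $n/(8Rq)$ elements, so each block mean $S$ satisfies $\operatorname{var}\ell(S)\le v|\ell|^2$.

Expand each block mean as $\Delta+(S-\Delta)$. The resulting $2^d$ terms are orthogonal, because the errors are independent and centered. In each term, replace the errors and noise matrices by independent copies of $W_1$, one at a time. Each error costs a factor at most $v$ in the second moment, and each noise matrix a factor one. This proves the inequality. The formula for the mean follows from independence. ∎

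**Lemma 2.** *For $0\le r\le m$,*
$$
|F_m^{[r]}|\le e^{L/2}\max(\lambda,\delta)^{m-r}x^r .
$$
*If $j=k$, then also $|F_L|\ge\{a_j/(2L^{1/2})\}^L$.*

*Proof.* For $r=0$, (S.1) gives $F_m^{[0]}\le4n\delta^2\lambda^{m-2}$, and $4n\le e^{L/2}$.

Let $r\ge1$. The variable $F_m(W_1,\dots,W_r,\Delta,\dots,\Delta)$ is an average over the sets of $r$ positions occupied by the Gaussian matrices. By the triangle inequality it suffices to treat one such set. Number its positions $1,\dots,r$ in cyclic order. Let $Z_\pi$ be the trace in which $W_i$ occupies position $\pi(i)$. By exchangeability,
$$
E\Big(\frac1{r!}\sum_\pi Z_\pi\Big)^2=\frac1{r!}\sum_\pi E(Z_{\rm id}Z_\pi). \tag{S.2}
$$

*Loops.* Write $W_i=K_j^{1/2}\Gamma_iK_k^{1/2}$. Each occurrence of $\Gamma_i$ has two *legs*: its row index, associated with $K_j$, and its column index, associated with $K_k$. In each trace, the right leg of position $i$ is joined to the left leg of position $i+1$, cyclically, by a *connector*. This is a matrix $K_a^{1/2}DK_b^{1/2}$, where $a,b\in\{j,k\}$ correspond to the two legs and $D$ is a possibly empty product of factors $\Delta$ and $\Delta'$.

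Taking the expectation identifies the two row legs of $\Gamma_i$, and also its two column legs. The connectors then close up into loops, and $E(Z_{\rm id}Z_\pi)$ is the product of the traces along these loops. Each identification contributes one factor $K_j$ or $K_k$. In total there are $r$ factors of each kind, and $2(m-r)$ factors $\Delta$ or $\Delta'$.

In each loop we choose one connector of $Z_{\rm id}$. We bound the two factors $K_a,K_b$ at its ends in Hilbert–Schmidt norm, and all other factors in operator norm. For the $i$th connector put $w_i=(h_a/\sigma_a)(h_b/\sigma_b)$. Then
$$
|E(Z_{\rm id}Z_\pi)|\le\lambda^{2(m-r)}(\sigma_j\sigma_k)^r\prod_{\text{chosen }i}w_i. \tag{S.3}
$$

*Counting.* Reveal $\pi(1),\dots,\pi(r)$ in order. At step $i$, identify first the left leg and then the right leg of position $i$ of $Z_{\rm id}$ with their partners in $Z_\pi$. Every unidentified leg is an endpoint of a path of connectors. An identification closes a loop exactly when it joins the two endpoints of one path.

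The left leg of position 1 closes no loop, and neither does the right leg of a position $i<r$. In both cases the other endpoint is still a leg of $Z_{\rm id}$. For $i\ge2$, the left leg of position $i$ closes a loop for at most one value of $\pi(i)$, given the earlier values. That loop contains connector $i-1$, which we choose. The right leg of position $r$ closes the last loop, in which we choose connector $r$. Consequently,
$$
\sum_\pi\prod_{\text{chosen }i}w_i\le r\,w_r\prod_{i=1}^{r-1}(r+w_i)
\le r\big\{(h_j/\sigma_j+r^{1/2})(h_k/\sigma_k+r^{1/2})\big\}^r .
$$
The last step uses the fact that each leg belongs to exactly one connector.

Now $(h_j+\sigma_jr^{1/2})(h_k+\sigma_kr^{1/2})\le(a_ja_k/L)\max(L,r)$. Also $\max(L,r)^r/r!\le e^{L+r}$ and $re^r\le6^r$. Hence (S.2) is at most $e^L\lambda^{2(m-r)}(6a_ja_k/L)^r$. Since $x^2=6a_ja_k/L$, this proves the upper bound.

If $j=k$ and $r=m=L$, every term $E(Z_{\rm id}Z_\pi)$ is a product of traces of powers of $K_j$, of total degree $2L$. Each term is at least $\sigma_j^{2L}$, and the term with $\pi={\rm id}$ equals $h_j^{2L}$. Thus
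$$
|F_L|^2\ge\max(\sigma_j^{2L},h_j^{2L}/L!)\ge\{a_j^2/(4L)\}^L. \qquad ∎
$$

**Lemma 3.** *Fix $q\le Q$. With probability at least $1-3e^{-L}$,*
$$
T(q)\le(21\rho)^{1/q}\max(\lambda,\gamma q\delta),
$$
*and, if $q=1$ or $\gamma q\delta\le\lambda$, also $T(q)\ge2^{-1/q}\lambda$.*

*Proof.* Put $\Lambda=\max(\lambda,\gamma q\delta)$. Call a list *admissible* if it is complete, or if it has fewer than $m$ entries and consists of at most $L$ distinct matrices $\kappa\tau N_t$ and some distinct whole groups. An admissible list uses at most $L$ groups. Since $\sum_{i\le L}\binom Ri\le(e\rho)^L$, the number of such lists is at most
$$
(L+1)(e\rho)^{2L}\le e^{3L}\rho^{2L}.
$$

Inserting an admissible list into $F_m$ leaves a symmetric form $G$ with $u\ge0$ arguments. Define its potential by
$$
\Phi(G)=\max_{0\le r\le u}\tau^r|G^{[r]}| .
$$
For a complete list, $\Phi(G)=|F_m(\text{list})|$. For the empty list, $\Phi(G)\ge\lambda^m$.

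*Upper bound.* Consider a fixed list with $i$ scaled noise matrices and $d$ block means. Lemmas 1(b) and 2 give
$$
\tau^{2r}E|G^{[r]}|^2\le e^L\Lambda^{2m}\Big(\frac{\kappa\tau x}{\Lambda}\Big)^{2i}\Big(\frac{\tau x}{\Lambda}\Big)^{2r}\Big(1+\frac{vx^2}{\Lambda^2}\Big)^d\le e^{2L}\Lambda^{2m}\kappa^{-2r}.
$$
Here we used $\kappa\tau x\le\Lambda$, $vx^2\le\Lambda^2/(8q)$ and $d\le qL$. Summing over $r$ gives $E\Phi(G)^2\le2e^{2L}\Lambda^{2m}$. By Markov's inequality and a union bound, with probability at least $1-2e^{-L}$,
$$
\Phi(G)\le(e^3\rho)^L\Lambda^m\le(21\rho)^L\Lambda^m\quad\text{for all admissible lists}. \tag{S.4}
$$
This proves the upper bound on $T(q)$.

*Lower bound.* We may assume that $\lambda>0$. Starting from the empty list, we build a list by successive trials. The construction depends on the unknown parameters, but it serves only to bound the maximum in (2.1). Let $G$ be the current form, with $u\ge1$ arguments.

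If $\Phi(G)=|G^{[0]}|$, take the next untried group and insert its first $\min(q,u)$ block means, obtaining $G_*$. Given the past, Lemma 1(b) shows that $G_*^{[0]}$ has mean $G^{[0]}$ and variance at most
$$
\{(1+v/\tau^2)^q-1\}\Phi(G)^2\le(e^{1/8}-1)\Phi(G)^2<0.14\,\Phi(G)^2 .
$$
Accept the insertion if $\Phi(G_*)\ge\Phi(G)/2$. By Chebyshev's inequality, this has conditional probability at least $0.44>9/\rho$.

Otherwise the maximum defining $\Phi(G)$ is attained at some $r\ge1$. Take the next untried noise matrix $N$ and insert $\kappa\tau N$, obtaining $G_*$. Then
$$
\Phi(G_*)\ge\tau^{r-1}\kappa\tau|G^{[r]}(N,\cdot)| .
$$
Accept the insertion if $\Phi(G_*)\ge\kappa\Phi(G)/2$. By Lemma 1(a), this has conditional probability at least $9/\rho$.

Rejected insertions are discarded. Stop when the list is complete or contains $L$ noise matrices. At most $2L$ acceptances are needed, and each trial uses data independent of the earlier trials. By the Chernoff bound, the probability of not stopping within $R$ trials is at most
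$$
P\{\operatorname{Bin}(R,9/\rho)<2L\}\le e^{-9L/8}\le e^{-L}. \tag{S.5}
$$

Suppose that the construction stops within $R$ trials and that (S.4) holds. If $q=1$, then $m=L$ and the final list is complete. If $\gamma q\delta\le\lambda$, then $\Lambda=\lambda$. In that case a final list with $L$ noise matrices would have potential at least
$$
(\kappa/2)^L2^{-L}\lambda^m=(25\rho)^L\lambda^m,
$$
contradicting (S.4). So the final list is again complete. Only the accepted groups, at most $L$ in number, can have reduced the potential. Hence $T(q)^m\ge2^{-L}\lambda^m$. ∎

**Lemma 4.** *With probability at least $1-2e^{-L}$, we have $a_j\le\hat a_j\le44\rho^{1/2}a_j$.*

*Proof.* By Lemmas 1(a) and 2, each of the at most $(e\rho)^L$ values of $F_L$ in (2.2) has second moment at most $e^L(6a_j^2/L)^L$. With probability at least $1-e^{-L}$, all their squares are therefore at most $(6e^3\rho a_j^2/L)^L$. This gives the upper bound, since $6e^3<121$.

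For the lower bound, insert $N_1,N_2,\dots$ successively into $F_L$. Accept an insertion if it retains at least half of the seminorm $|\cdot|$. By Lemma 1(a) and (S.5), all $L$ arguments are filled with probability at least $1-e^{-L}$. The resulting absolute value is at least $2^{-L}|F_L|\ge\{a_j/(4L^{1/2})\}^L$. ∎

For the lower bounds, we realize the second sample under $P_z$ as
$$
Y_{ij}=\Sigma_j^{1/2}(g_{ij}+\zeta_iw_j),\qquad z_j=\Sigma_j^{1/2}w_j .
$$
The $\zeta_i$ and the coordinates of the $g_{ij}$ are independent standard normal variables. We may assume that the sequences $g_{ij}+\zeta_iw_j$ themselves are observed, since this only helps the statistician.

**Lemma 5.** *Let $J$ consist of one or two variables with Hilbert–Schmidt covariances. Let $\nu\ge0$, $0<t\le1/4$ and $\varepsilon=t^2n^{-1/2}$. There is a finitely supported prior on $z$, with $z_j=0$ outside $J$, such that*
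$$
\varepsilon A_j(\nu)/4\le\|z_j\|^2\le\varepsilon A_j(\nu),\qquad j\in J.
$$
*The mixture of the $P_z$ is within total variation distance $t$ of a law with density $f_J$ with respect to $P_0$. This density depends only on the variables in $J$, and $E_0f_J^2\le(1+3t)e^{t\nu}$.*

*Proof.* For $j\in J$, choose a finite leading submatrix of $\Sigma_j$ whose Hilbert–Schmidt norm $h$ and largest eigenvalue $\mu_1$ are at least half the corresponding norms of $\Sigma_j$. Let $(\mu_l,e_l)$ be its eigenpairs.

If $\|\Sigma_j\|_{\rm HS}\ge\nu^{1/2}\|\Sigma_j\|$, take independent random signs $\eta_l$ and put
$$
w_j=\sum_l\eta_l(\varepsilon\mu_l/h)^{1/2}e_l,\qquad\text{so that }\|z_j\|^2=\varepsilon h. \tag{S.6}
$$
Otherwise put $w_j=(\varepsilon\nu^{1/2})^{1/2}e_1$, so that $\|z_j\|^2=\varepsilon\nu^{1/2}\mu_1$. The bounds on $\|z_j\|^2$ follow.

Condition $\zeta=(\zeta_1,\dots,\zeta_n)$ on the event $\|\zeta\|^2\le n/t$, which has probability at least $1-t$. This changes the mixture by at most $t$ in total variation. Let $f_J$ be the resulting density. For an independent copy $(\zeta^*,w^*)$ of $(\zeta,w)$, put $y=\langle\zeta,\zeta^*\rangle$. The formula for Gaussian shifts gives
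$$
E_0f_J^2=E\prod_{j\in J}\exp(y\langle w_j,w_j^*\rangle).
$$
Averaged over the signs, a factor of the first kind is at most $\exp(\varepsilon^2y^2/2)$. A factor of the second kind equals $\exp(\varepsilon\nu^{1/2}y)$. Both are at most $\exp\{t\nu/2+\varepsilon^2y^2/(2t)\}$.

Removing the conditioning on $\zeta$ costs a factor at most $(1-t)^{-1}$. Given $\zeta^*$, the variable $y$ is then centered normal with variance at most $n/t$. Therefore
$$
E_0f_J^2\le e^{t\nu}(1-t)^{-1}(1-2t^2)^{-1/2}\le(1+3t)e^{t\nu}. \qquad ∎
$$

### S2. Proofs of the theorems

**Proof of Theorem 1.** We first extend Lemmas 3 and 4 to $s=\infty$. Let $U,V$ be independent centered sequences with Hilbert–Schmidt covariances $C,D$. Then
$$
E\Big(\sum_{s_1<l\le s_2}U_lV_l\Big)^2=\sum_{s_1<l,l'\le s_2}C_{ll'}D_{ll'}\to0\qquad(s_1\to\infty).
$$
So all inner products in (2.1) and (2.2) exist. The truncated versions of $T_{jk}(q)$ and $\hat a_j$ converge to them in probability, and the truncated versions of $\lambda_{jk}$ and $a_j$ converge as well. The non-strict inequalities of the two lemmas therefore pass to the limit with the same probabilities. For the lower bound in Lemma 3 with $q>1$, we require $2\gamma q\delta_{jk}\le\lambda_{jk}$. This implies the hypothesis of that lemma for all large truncations.

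Now take a union bound over all $j,k\le p$ and $q\le Q$. All these conclusions hold outside an event of probability at most $5np^2e^{-L}\le1/(np)$. Lemma 4 gives the bounds on $\hat\delta_{jk}$. Fix a pair, drop its subscripts, and put $y=T(1)/(42\rho\gamma\hat\delta)$. We have
$$
\lambda/2\le T(1)\le21\rho\max(\lambda,\gamma\delta). \tag{S.7}
$$

If $y<2$, then $\hat\lambda=T(1)<84\rho\gamma\hat\delta$ and $\lambda<168\rho\gamma\hat\delta$, which proves the claim.

If $y\ge2$, then (S.7) and $\hat\delta\ge\delta$ force $\lambda\ge4\gamma\delta$. Using (S.7) again, and then (S.1),
$$
y\le\frac{\lambda}{2\gamma\delta}\le\frac{(n/L)^{1/2}}{\gamma}\le\frac n{4R}.
$$
Hence $\hat q=\lfloor y\rfloor$ and $2\gamma\hat q\delta\le\lambda$. Moreover, $\hat q\ge y/2\ge\lambda/(168\rho\gamma\hat\delta)$. Lemma 3 gives $2^{-1/\hat q}\lambda\le\hat\lambda\le(21\rho)^{1/\hat q}\lambda$. It follows that
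$$
|\hat\lambda-\lambda|\le21\rho\lambda/\hat q\le3528\rho^2\gamma\hat\delta\le C_1\hat\delta. \qquad ∎
$$

**Proof of Theorem 2.** Work on the event of Theorem 1. If $\lambda_{jk}=0$, then $\hat\lambda_{jk}\le C_1\hat\delta_{jk}$. If $\lambda_{jk}>2C_1\hat\delta_{jk}$, then $\hat\lambda_{jk}>C_1\hat\delta_{jk}$. The last assertion follows from $\hat\delta_{jk}\le44\rho^{1/2}\delta_{jk}$. ∎

**Proof of Theorem 3.** (a) Apply Lemma 5 with $J=\{j,k\}$, $\nu=L$ and $t=1/16$. Put
$$
\delta_0=\delta_{jk}(P_0)=2\{A_j(L)A_k(L)/n\}^{1/2}.
$$
On the support of the prior, $\lambda_{jk}\ge2^{-11}\delta_0$. Since $n\ge L$,
$$
a_j(P_z)\le2A_j(L)+(1+L^{1/2})\|z_j\|^2\le4A_j(L),
$$
and likewise for $k$. Thus $\delta_{jk}(P_z)\le2\delta_0$.

Suppose that $P_z(|\tilde\lambda-\lambda_{jk}|\ge2^{-12}\delta_0)\le1/(np)$ for $z=0$ and for every $z$ in the support. The event $\{\tilde\lambda\ge2^{-12}\delta_0\}$ then has probability at most $1/(np)$ under $P_0$, and at least $15/16$ under the mixture. On the other hand, $L\le8\log(np)$ gives $E_0f_J^2\le1.2(np)^{1/2}$. By the Cauchy–Schwarz inequality, the mixture probability is at most
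$$
1/16+1.2^{1/2}(np)^{-1/4}<2/3.
$$
This contradiction proves (a).

(b) Apply Lemma 5 with $\nu=\log p$ to each of $\lfloor p/2\rfloor\ge p/3$ disjoint pairs $J$, and choose one pair uniformly at random. Under $P_0$, the densities $f_J$ are independent with mean one. Since $p^t\le1+tp$, their average has variance at most
$$
3\{(1+3t)p^t-1\}/p\le12t .
$$
The average power of the test is therefore at most $\alpha+t+(12t)^{1/2}$. Choose $t\le1/4$ with $t+(12t)^{1/2}\le\beta$, and take $c=t^2/4$.

(c) Use the prior (S.6) with $J=\{1\}$ and any nonzero finite leading submatrix of $\Sigma_1$. The second-moment calculation in Lemma 5 applies with $\nu=0$ and gives $E_0f_J^2\le1+3t$. The average power is thus at most $\alpha+t+(3t)^{1/2}$, which is at most $\alpha+\beta$ for small $t$. The Hilbert–Schmidt norm $h$ of the submatrix can be made arbitrarily large, so we can arrange that $\lambda_{11}=\varepsilon h\ge M$. ∎

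## References

Abdalla, P. and N. Zhivotovskiy (2022). Covariance estimation: Optimal dimension-free guarantees for adversarial corruption and heavy tails. *arXiv:2205.08494*.

Alon, N., R. Yuster, and U. Zwick (1995). Color-coding. *Journal of the ACM 42*, 844–856.

Cai, L. and Q. Hu (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. *arXiv:2609.20529*.

Cai, T. T. and Z. Ma (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli 19*, 2359–2388.

Ding, J., S. B. Hopkins, and D. Steurer (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. *Advances in Neural Information Processing Systems 33*.

Fang, Q., Q. Jiang, and X. Qiao (2024). Large-scale multiple testing of cross-covariance functions with applications to functional network models. *arXiv:2407.19399*.

Fremdt, S., J. G. Steinebach, L. Horváth, and P. Kokoszka (2013). Testing the equality of covariance operators in functional samples. *Scandinavian Journal of Statistics 40*, 138–152.

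Koltchinskii, V. and E. Giné (2000). Random matrix approximation of spectra of integral operators. *Bernoulli 6*, 113–167.

Koltchinskii, V. and K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli 23*, 110–133.

Kong, W. and G. Valiant (2017). Spectrum estimation from samples. *The Annals of Statistics 45*, 2218–2247.

Lam, T., N. Dörnemann, and H. Dette (2025). A new two-sample test for covariance matrices in high dimensions: U-statistics meet leading eigenvalues. *arXiv:2506.06550*.

Li, J. and S. X. Chen (2012). Two sample tests for high-dimensional covariance matrices. *The Annals of Statistics 40*, 908–940.

Lopes, M. E. (2022). Improved rates of bootstrap approximation for the operator norm: A coordinate-free approach. *arXiv:2208.03050*.

Oliveira, R. I. and Z. F. Rico (2024). Improved covariance estimation: Optimal robustness and sub-Gaussian guarantees under heavy tails. *The Annals of Statistics 52*, 1953–1977.

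Panaretos, V. M., D. Kraus, and J. H. Maddocks (2010). Second-order comparison of Gaussian random functions and the geometry of DNA minicircles. *Journal of the American Statistical Association 105*, 670–682.

Perry, A., A. S. Wein, A. S. Bandeira, and A. Moitra (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *The Annals of Statistics 46*, 2416–2451.

Xue, K., L. Xue, and R. Zhang (2025). Inference on two-sample covariance difference for large-scale functional data. *Statistica Sinica*, preprint SS-2025-0295, doi:10.5705/ss.202025.0295.
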